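# Sharp Limits on Outlier Detection by Information Criteria with Arbitrary Penalties

Claude

*Autonomous unpublished manuscript*

## Abstract

Information criteria detect outliers in regression by balancing the likelihood of a mean shift model against a non-random penalty on the number of deleted observations. The smallest outlier shift at which any such penalty can succeed is found, up to a constant factor, for a class of working likelihoods with tails ranging from normal to Cauchy. The errors are normal, and an unknown proportion of the $n$ responses, at most $\gamma<1/2$, is shifted. The regressors are bounded, of fixed dimension and not concentrated near a hyperplane. With $L=-\log(1-\gamma)$, exact identification needs a standardized shift of order $(n/\sqrt{\log n})^{L}$ for the normal likelihood, $\exp(L\sqrt{\pi\log n})$ for the Laplace likelihood and $(\log n)^{\max\{1,(\nu+1)\gamma\}/2}$ for Student's $t_\nu$, $\nu\ge1$. An explicit criterion with Cauchy tails, containing no significance level, is shown to succeed at $\{2+o(1)\}\sqrt{2\log n}$. No detection rule can improve this constant.

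Keywords: Bayesian Information Criterion (BIC); Forward Search; Least Trimmed Squares; masking; minimal penalty; swamping; trimmed likelihood.

## 1. Introduction

We determine how far outlier detection by an information criterion can be improved through the choice of penalty. For the normal likelihood and a positive proportion of contamination, every penalty that identifies the outliers requires their size to grow as a power of $n$. We then construct a criterion, based on a deliberately misspecified likelihood, which to first order needs no more separation than the best of all detection rules.

Riani et al. (2024) choose the trimming level in regression by maximizing an extended BIC. They show that the selected subset is asymptotically free of outliers when the non-centrality parameters of the outliers grow faster than $n$. Their theorem does not limit the number of good observations lost. It is natural to ask whether another penalty would keep the good observations while finding outliers of moderate size. We answer this for normal errors and bounded regressors of fixed dimension that are not concentrated near a hyperplane.

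Section 2 defines the criteria and recalls the limit that applies to all rules. Section 3 collects properties of the trimmed fits.

In §4 we give a single formula, sharp up to a constant factor, for the separation needed by the best penalty. It covers working likelihoods from the normal to the Cauchy, and allows up to $n^b$ good observations to be lost, $b<1$. The lower bound rests on a simple mechanism. At every trimming level, the penalty must be steep enough to protect the most extreme good observations. These increments add up, and a large group of outliers has to pay their sum. Leaving the group in the fit only costs a multiple of the logarithm of its shift.

Section 5 presents the criterion that attains the limit for all rules. Section 6 compares the results with earlier work and §7 discusses their scope. An inequality for normal quantiles is proved in the appendix.

## 2. Information Criteria

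### 2.1. Mean Shift Outlier Model

The observations are

$$y_i=x_i^T\beta_0+\sigma_0(\theta_i+\varepsilon_i),\qquad i=1,\dots,n, \tag{1}$$

where the $\varepsilon_i$ are independent standard normal and $\beta_0$, $\sigma_0$ and $\theta$ are unknown. The outliers form the set $O=\{i:\theta_i\ne0\}$, of size $k$. The good observations form its complement $H$. We write $\Theta(\gamma,\delta)$ for the set of $\theta$ with $k\le\gamma n$ and $|\theta_i|\ge\delta$ for all $i\in O$. Throughout, $0<\gamma<\bar\gamma<1/2$ are fixed, $K=\lfloor\gamma n\rfloor$, and $\bar\gamma$ is the largest trimming proportion monitored.

**Condition 1.** The dimension $p$ is fixed and the $x_i$ are non-random and uniformly bounded. For each $a>0$ there is $\eta>0$ such that, for large $n$ and every unit vector $v$, at most $an$ indices satisfy $|x_i^Tv|\le\eta$.

The condition holds in the location model. It also holds almost surely for an intercept together with regressors sampled from a density of bounded support. It implies that $\sum_{i\in S}(x_i^T\beta)^2\ge cn\|\beta\|^2$ whenever $|S|\ge n/2$.

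Here and below, $c$ and $C$ are positive constants which may change from line to line. They do not depend on $n$, $\theta$, $\delta$, the trimming level or the penalty. We write $a_n\asymp b_n$ if $c\le a_n/b_n\le C$ for large $n$. The variable $Z$ is standard normal, with density $\phi$ and c.d.f. $\Phi$.

### 2.2. Three Classes of Working Likelihood

Although the errors are normal, the criterion may use another working density, proportional to $e^{-\rho(z)}$.

**Condition 2.** The function $\rho$ does not depend on $n$ and

$$\rho(z)=\int_0^{|z|}\frac{\chi(v)}{v}\,dv, \tag{2}$$

where $\chi$ is nondecreasing, $0\le\chi(v)\le Cv(1+v)$ and $A=\lim_{v\to\infty}\chi(v)\in[2,\infty]$.

We extend $\chi$ as an even function, so that $\chi(z)=z\rho'(z)$ almost everywhere. Three classes of examples are useful.

1. Normal. Here $\rho(z)=z^2/2$ and $A=\infty$.
2. Exponential tails. These include the Laplace likelihood, $\rho(z)=|z|$, and the logistic and Huber likelihoods. Again $A=\infty$.
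3. Polynomial tails. Student's $t_\nu$ with $\nu\ge1$ (Lange et al., 1989) has $A=\nu+1$.

### 2.3. Penalties

If every observation outside a set $S$ is given its own shift parameter, the negative loglikelihood is, apart from a constant,

$$G_S(\beta,\sigma)=\sum_{i\in S}\rho\left(\frac{y_i-x_i^T\beta}{\sigma}\right)+n\log\sigma. \tag{3}$$

Let $D_l$ be the infimum of (3) over $\beta$, $\sigma$ and all $S$ of size $n-l$. An information criterion selects the number of deletions $l$ minimizing

$$D_l+P_l,\qquad 0\le l\le\bar\gamma n, \tag{4}$$

and retains a corresponding optimal set $\hat S$. Ties may be broken in any way. The penalty $P_l\in(-\infty,\infty]$ is any non-random sequence with at least one finite term. It need not be linear or monotone, and it may depend on $n$, the design, $\gamma$ and $\delta$.

For the normal likelihood, $2D_l=n\log(R_h/n)+n$, where $h=n-l$ and $R_h$ is the Least Trimmed Squares (LTS) objective of Rousseeuw (1984). The criterion BICH of Riani et al. (2024), applied to LTS, is the case $2P_l=(p+l)\log n-n\log h$. Their consistency correction for the trimmed variance only changes $P_l$.

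Fix $b\in(0,1)$ and $\alpha\in(0,1)$, and let $m=m_n$ be an integer with $0\le m\le n^b$. A rule *succeeds* if it deletes every outlier and at most $m$ good observations. Thus $m=0$ is exact identification. The separation needed by the best penalty is

$$\delta_n^*(\rho)=\inf\{\delta:\text{ some penalty has }\Pr(\text{success})\ge1-\alpha\text{ for all }\theta\in\Theta(\gamma,\delta)\}.$$

The set of minimizers of (4) is unchanged by regression and scale transformations of the responses. We therefore take $\beta_0=0$ and $\sigma_0=1$ in all proofs.

### 2.4. A Limit for All Detection Rules

Define $t_0$ and $t$ by

$$t_0=\sqrt{2\log n},\qquad n\Pr(|Z|>t)=m+1. \tag{5}$$

Then $t\asymp t_0$, and $t=t_0+o(1)$ when $m=0$. The following benchmark is a version of the known boundary for recovering the support of a normal mean vector; see Butucea et al. (2018). We include a proof for our definition of success.

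**Proposition 1.** *Fix $\xi\in(0,1)$ and let $\delta=(1-\xi)(t+t_0)$. For any sequence of rules, even with $\beta_0$ and $\sigma_0$ known, the infimum over $\Theta(\gamma,\delta)$ of the probability of success tends to zero.*

**Proof of Proposition 1.** Independently set each $\theta_i$ equal to $\delta$ with probability $\gamma/2$, and to zero otherwise. Then $\theta\in\Theta(\gamma,\delta)$ with probability tending to one. Given the data, the events $\{i\in O\}$ are independent, with probabilities $\pi_i$, say.

Let $B=\{i:0\le y_i-(1-\xi)t\le1\}$. The sums $\sum_B\pi_i$ and $\sum_B(1-\pi_i)$ have expectations

$$n^{1-(1-\xi)^2+o(1)}\ge n^c\quad\text{and}\quad n^{1+o(1)}e^{-(1-\xi)^2t^2/2}\ge(m+1)n^c.$$

Each is a sum of $n$ independent variables in $[0,1]$, and so exceeds half its expectation with probability tending to one.

On $B$ the posterior odds vary by a factor of at most $e^\delta=n^{o(1)}$. Hence any half of $B$ carries a proportion at least $n^{-o(1)}$ of each sum. A rule that retains at least half of $B$ therefore retains an outlier with conditional probability tending to one. A rule that deletes at least half of $B$ deletes more than $m$ good observations with conditional probability tending to one. □

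For exact identification the limit is thus $2\sqrt{2\log n}$.

## 3. Properties of the Trimmed Fits

Conditions 1 and 2 are assumed in this section. "With high probability" means with probability tending to one uniformly over all $\theta$ with $k\le\bar\gamma n$ that satisfy any stated separation. A minimizer at level $l$ is written $(S,\hat\beta,\hat\sigma)$, and its residuals are $r_i=y_i-x_i^T\hat\beta$.

Let $\varepsilon_{(1)}\ge\varepsilon_{(2)}\ge\cdots$ be the ordered values of $|\varepsilon_i|$, $i\in H$, and put $J=\lceil nt_0^{-8}\rceil$. Normal tail bounds, Markov's inequality and the law of large numbers give, with high probability,

$$\max_{i\le n}|\varepsilon_i|\le t_0-1/t_0,\qquad\sum_{i\le n}\varepsilon_i^2\le2n,\qquad\varepsilon_{(J)}^2\le10\log\log n. \tag{6}$$

From (2), $0\le\rho(z)\le C(1+z^2)$ and, for $z>0$ and $a>1$,

$$\chi(z)\log a\le\rho(az)-\rho(z)\le A\log a. \tag{7}$$

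Put $d=1-2\bar\gamma$. Since $A\ge2$, we can fix $z_0$ with $(1/2+d/4)\chi(z_0)>1$. Beyond $z_0$, $\rho$ is strictly increasing.

### 3.1. Ordering of the Observations

**Lemma 1.** *With high probability, for all $l\le\bar\gamma n$ the infimum $D_l$ is attained, and every minimizer satisfies $\hat\sigma\ge c$ and $\|\hat\beta\|\le C\hat\sigma$. If $l\ge k$, then also $D_l\le Cn$ and $\hat\sigma\le C$.*

**Proof of Lemma 1.** Take any $N=\lceil dn/4\rceil$ observations. Their residual sum of squares is a possibly non-central $\chi^2$ variable on at least $N-p$ degrees of freedom. For small $\eta$ and large $n$, it is at most $\eta^2N$ with probability at most $(2e\eta^2)^{N/4}\le4^{-n}$. There are at most $2^n$ subsets. So, with high probability, no $\beta$ gives as many as $dn/4$ residuals in $[-\eta,\eta]$.

Every $S$ and $\beta$ therefore have at least $(1/2+d/4)n$ retained residuals exceeding $\eta$ in absolute value. If $\sigma\le\eta/(2z_0)$, then (7) and the choice of $z_0$ show that doubling $\sigma$ strictly lowers $G_S$. We may thus restrict attention to $\sigma\ge c$. There the infimum is attained, because $G_S\ge n\log\sigma$, $\rho$ is unbounded and the regressors in $S$ have full rank.

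Now put $\kappa=\|\hat\beta\|/\hat\sigma$, so that $\|\hat\beta\|\ge c\kappa$. By Condition 1 and (6), there is a constant $\eta'>0$ such that, once $\kappa$ exceeds a constant, all but $dn/4$ good observations have $|r_i|/\hat\sigma\ge\eta'\kappa$. The set $S$ contains at least $n-l-k\ge dn$ good observations.

Suppose $A=\infty$. Doubling $\hat\sigma$ cannot lower $G_S$, so (7) gives $(3d/4)\chi(\eta'\kappa/2)\le1$. This bounds $\kappa$.

Suppose $A<\infty$. Form $S'$ by exchanging as many retained outliers as possible for deleted good observations. This leaves $w=(k-l)_+$ outliers. By (7), $\rho(z+z')\le\rho(z)+\rho(z')+A\log2$, and so each of them satisfies

$$\rho(y_i/\hat\sigma)\le\rho(r_i/\hat\sigma)+\rho(\eta'\kappa)+C.$$

Also $\sum_H\rho(\varepsilon_i/\hat\sigma)\le Cn$. Hence

$$0\le G_{S'}(0,\hat\sigma)-G_S(\hat\beta,\hat\sigma)\le Cn-(n-l-k-w-dn/4)\,\rho(\eta'\kappa).$$

Since $n-l-k-w=n-k-\max(k,l)\ge dn$, this again bounds $\kappa$.

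Finally, if $l\ge k$, evaluating (3) on a subset of $H$ at $(0,1)$ gives $n\log\hat\sigma\le D_l\le Cn$. □

**Lemma 2.** *Fix $\xi>0$ and let $\theta\in\Theta(\bar\gamma,\delta)$ with $\delta\ge(2+\xi)t_0$. There is a constant $c_1\in(0,1/2)$ such that, with high probability:*

1. *every minimizer with $l\ge k$ has $S\subset H$;*
2. *every minimizer with $l<k$ and $\hat\sigma\le c_1\delta$ has $S\supset H$, and $|r_i|>\delta/2$ for all $i\in O$.*

**Proof of Lemma 2.** If $\hat\sigma\le c_1\delta$ and $c_1$ is small, Lemma 1 and (6) give

$$|r_i-\theta_i|\le t_0+Cc_1\delta<\delta/2\quad\text{for all }i.$$

So $|r_i|<\delta/2$ on $H$ and $|r_i|>\delta/2$ on $O$. Take also $c_1<1/(2z_0)$. Exchanging a retained outlier for a deleted good observation would then strictly lower (3). Hence $S\subset H$ or $S\supset H$, according to the size of $S$. When $l\ge k$, the bound $\hat\sigma\le C\le c_1\delta$ holds for large $n$ by Lemma 1. □

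### 3.2. Estimation of $\sigma$

When a proportion $u$ of outliers has been deleted, the fitted scale is close to the solution $s(u)$ of

$$(1-u)\,E\chi\{Z/s(u)\}=1,\qquad0\le u\le\bar\gamma. \tag{8}$$

To see that $s$ is well defined, write $E\chi(Z/\sigma)=\int\chi(z)\sigma\phi(\sigma z)\,dz$. Its derivative with respect to $\log\sigma$ is $-\operatorname{cov}\{\chi(Z/\sigma),Z^2\}$, which is continuous and negative. It therefore decreases from $A\ge2$ to zero. So $s$ is unique, positive, decreasing and continuously differentiable on $[0,\bar\gamma]$.

**Lemma 3.** *Let $\bar G=EG_H$. On any fixed compact subset of $\mathbb R^p\times(0,\infty)$,*

$$\bar G(\beta,\sigma)\ge\bar G(0,\sigma)+cn\|\beta\|^2,\qquad\bar G(0,\sigma)\ge\bar G\{0,s(k/n)\}+cn\log^2\frac{\sigma}{s(k/n)}, \tag{9}$$

*and, with high probability,*

$$\sup|G_H-\bar G|\le Cnt_0^{-6}. \tag{10}$$

*Under the separation of Lemma 2, with high probability, every minimizer with $k\le l\le k+J$ satisfies*

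$$\|\hat\beta\|+|\hat\sigma/s(i/n)-1|\le Ct_0^{-3},\qquad k\le i\le l. \tag{11}$$

**Proof of Lemma 3.** For real $a$,

$$E\rho\{(Z-a)/\sigma\}-E\rho(Z/\sigma)=\int_0^\infty\rho'(z)\int_0^{|a|}\{\phi(\sigma z-v)-\phi(\sigma z+v)\}\,dv\,dz.$$

The integrand is nonnegative. For $(a,\sigma)$ in a compact set, the range $z_0\le z\le2z_0$ contributes at least $ca^2$. Summing over $H$ with $a=x_i^T\beta$ gives the first part of (9).

The derivative of $\bar G(0,\sigma)$ with respect to $\log\sigma$ is $n-(n-k)E\chi(Z/\sigma)$. It vanishes at $s(k/n)$, and its own derivative is at least $cn$ on compact sets. This gives the second part.

On a compact set, $\operatorname{var}G_H\le Cn$. Under (6), both $G_H$ and $\bar G$ have Lipschitz constant at most $Cn$ there. A grid of mesh $t_0^{-6}$ has $O(t_0^{6(p+1)})$ points. At each, a deviation exceeding $nt_0^{-6}$ has probability $O(t_0^{12}/n)$. This proves (10).

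For (11), Lemmas 1 and 2 show that $(\hat\beta,\hat\sigma)$ lies in a fixed compact set and that $S$ is $H$ less at most $J$ observations. Enlarge the compact set to contain all the points $(0,s(u))$. On it,

$$0\le G_H-G_S\le CJt_0^2\le Cnt_0^{-6}.$$

Since $(\hat\beta,\hat\sigma)$ minimizes $G_S$, (9) and (10) give (11) for $i=k$. The other values of $i$ follow because $s$ is Lipschitz. □

## 4. The Best Penalty for a Given Likelihood

### 4.1. The Separation Needed

**Theorem 1.** *Assume model (1), Conditions 1 and 2, and $m\le n^b$ with $b<1$. With $t$ given by (5) and $s$ by (8),*

$$\delta_n^*(\rho)\asymp\max\{t,e^{I}\},\qquad\text{where }I=\int_0^\gamma\rho\{t/s(u)\}\,du. \tag{12}$$

*This order is attained by the penalty*

$$P_l=\sum_{i=0}^{l-1}\rho\{t'/s(i/n)\}, \tag{13}$$

*where $t'=t+\lambda'/t$ and $\lambda'$ depends only on $\alpha$. This penalty does not involve $\gamma$ or $\delta$.*

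The proof occupies §§4.2–4.4 and uses two preliminary facts. Put $M=2(m+1)$.

First, for fixed $\lambda$, $n\Pr(|Z|>t\pm\lambda/t)=(m+1)e^{\mp\lambda}\{1+o(1)\}$. Since $|H|\ge n/2$, the inequalities of Markov and Chebyshev give $\lambda=\lambda(\alpha)$ such that, for large $n$,

$$t-\lambda/t\le\varepsilon_{(M)}\le\varepsilon_{(m+1)}\le t+\lambda/t \tag{14}$$

with probability at least $1-\min(\alpha,1-\alpha)/2$.

Second, since $\rho'(z)\le C(1+z)$,

$$\rho\{z+O(1/t)\}=\rho(z)+O(1)\quad\text{uniformly for }0\le z\le Ct. \tag{15}$$

### 4.2. A Lower Bound for Every Penalty

**Proof of Theorem 1: lower bound.** Let $P$ be any penalty that succeeds with probability at least $1-\alpha$ throughout $\Theta(\gamma,\delta)$. Proposition 1 gives $\delta\ge ct$, so it remains to show that $\delta\ge ce^I$.

Put $\tau_i=\rho\{t/s(i/n)\}$ and $T_l=\sum_{i<l}\tau_i$. The $\tau_i$ are nondecreasing and at most $Ct^2$. Hence $T_K=nI+O(t^2)$ and $T_M=o(n)$.

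*Step 1.* We claim that for every $l$ with $M\le l\le K+m$ there is $l'\in[l-M,\,l-M+m]$ such that

$$P_l\ge P_{l'}+T_l-T_{l'}-C(l-l'). \tag{16}$$

Take $k=l-M$ outliers, each with shift $\max(\delta,3t_0)$. This configuration belongs to $\Theta(\gamma,\delta)$. For large $n$, uniformly in $l$, there is positive probability that the criterion succeeds while (14) and the conclusions of Lemmas 1–3 hold. Fix such an outcome.

For $k\le i<l$, an optimal set at level $i$ lies in $H$ and omits fewer than $M$ good observations. It therefore retains one whose absolute error is at least $\varepsilon_{(M)}$. By (11) and (14), the absolute scaled residual of this observation is at least $t/s(i/n)-C/t$. Deleting it without changing the parameters, and using (15), gives

$$D_{i+1}\le D_i-\tau_i+C.$$

Since the criterion succeeds, it selects some $l'\in[k,k+m]$, and $D_{l'}+P_{l'}\le D_l+P_l$. Summing the last display over $l'\le i<l$ proves (16), which is a statement about the non-random sequence $P$ alone.

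*Step 2.* Now take $K$ outliers, each with shift $\delta$. Fix an outcome for which the criterion succeeds and (6) and the conclusions of Lemma 1 hold. The selected level $l_0$ lies in $[K,K+m]$ and has a finite penalty.

Apply (16) repeatedly, starting at $l_0$, until a level $l_1<M$ is reached. The inequalities telescope, giving

$$P_{l_0}-P_{l_1}\ge T_K-T_M-Cn\ge nI-Cn.$$

Lemma 1 gives $D_{l_0}\ge-Cn$. Since $\rho\ge0$,

$$D_{l_1}\le G_{\{1,\dots,n\}}(0,1+\delta)\le n\log(1+\delta)+Cn.$$

But $l_0$ was selected, so $D_{l_0}+P_{l_0}\le D_{l_1}+P_{l_1}$. Therefore $\log(1+\delta)\ge I-C$. As $I\to\infty$, it follows that $\delta\ge ce^I$. □

The bound also holds if levels beyond $\bar\gamma n$ are monitored. A successful choice never lies among these levels, and the proof makes no comparison with them.

### 4.3. Swamping

**Lemma 4.** *Assume the separation of Lemma 2, and use the penalty (13) with any $t'\asymp t_0$. With high probability, if $\varepsilon_{(m+1)}\le t'-1/t'$, the selected level is at most $k+m$.*

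**Proof of Lemma 4.** Let $l=k+j$ with $j>m$. An optimal set at level $l$ lies in $H$ and omits $j$ good observations. One of these has absolute error at most $\varepsilon_{(j)}$; call its residual $r$.

If $j\le J$, (11) gives

$$\frac{|r|}{\hat\sigma}\le\frac{t'-1/t'+O(t_0^{-2})}{s\{(l-1)/n\}}.$$

If $j>J$, Lemma 1 and (6) give $|r|/\hat\sigma\le C\sqrt{\log\log n}$.

In both cases $|r|/\hat\sigma<t'/s\{(l-1)/n\}$ for large $n$, and so $\rho(r/\hat\sigma)<P_l-P_{l-1}$. Restoring this observation shows that $D_{l-1}+P_{l-1}<D_l+P_l$. Thus $l$ is not selected. □

### 4.4. Masking

**Proof of Theorem 1: upper bound.** Use (13) with $\lambda'=\lambda+1$, and write $\tau_i'=\rho\{t'/s(i/n)\}$. By (15), $P_K\le nI+Cn$. Let $\delta=C_1\max(t,e^I)$, where the constant $C_1$ is large enough that $\delta\ge3t_0$ and will be increased below.

With probability at least $1-\alpha/2-o(1)$, both (14) and the conclusions of Lemmas 1–4 hold, with $\xi=1$. Then $\varepsilon_{(m+1)}\le t'-1/t'$, so the selected level is at most $k+m$. If it is at least $k$, Lemma 2 gives success. It remains to show that, for each $l<k$,

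$$\Delta=D_l-D_k-(P_k-P_l)>0.$$

Take a minimizer at level $l$, and recall that $D_k\le Cn$. If $\hat\sigma>c_1\delta$, then

$$\Delta\ge n\{\log(c_1\delta)-I-C\},$$

which is positive for large $C_1$.

Otherwise put $z=\delta/(2\hat\sigma)\ge1$. By Lemma 2,

$$D_l\ge G_H(\hat\beta,\hat\sigma)+(k-l)\rho(z).$$

If $z>t'/s(\gamma)$, then $\rho(z)>\tau_i'$ for all $i<K$. Since $G_H\ge D_k$, we obtain $\Delta>0$.

For $1\le z\le t'/s(\gamma)$ we use instead $G_H\ge n\log\hat\sigma$, which gives

$$\Delta\ge n\{\log\delta-\Psi(z)-C\},\qquad\Psi(z)=\log z+\frac1n\sum_{i<K}\{\tau_i'-\rho(z)\}_+.$$

Let $z_1=t'/s(0)$. For $z_1\le z\le t'/s(\gamma)$, $\Psi(z)\le\Psi(z_1)+C$. For $1\le z\le z_1$,

$$\Psi(z)=P_K/n+\log z-(K/n)\rho(z).$$

There are two cases.

1. If $A\gamma>1$, then $(K/n)\chi(z)>1$ beyond a fixed point, for large $n$. So $\log z-(K/n)\rho(z)\le C$, and $\Psi\le I+C$.
2. If $A\gamma\le1$, then $\Psi$ is nondecreasing on $[1,z_1]$. By (7), $\Psi(z_1)\le\log z_1+A\log\{s(0)/s(\gamma)\}\le\log t+C$.

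Thus $\Psi\le\max(\log t,I)+C$ throughout, and $\Delta>0$ for large $C_1$. □

### 4.5. Examples

**Corollary 1.** *Under the assumptions of Theorem 1, let $L=-\log(1-\gamma)$.*

1. *The orders of $\delta_n^*(\rho)$ for the normal, Laplace and Student likelihoods are those in Table 1.*
2. *For every convex $\rho$, $\log\delta_n^*(\rho)\ge\{1-o(1)\}Lt\sqrt{\pi/2}$. In this sense no log-concave working likelihood improves on the Laplace.*
3. *$\delta_n^*(\rho)\asymp\sqrt{\log n}$ if and only if $A\gamma\le1$.*

Table 1: Order of the separation needed by the best penalty

| Working likelihood | Exact identification | At most $m$ good observations lost |
|---|---|---|
| Normal | $(n/\sqrt{\log n})^{L}$ | $[n/\{(m+1)\sqrt{\log n}\}]^{L}$ |
| Laplace | $\exp(L\sqrt{\pi\log n})$ | $\exp(Lt\sqrt{\pi/2})$ |
| Student's $t_\nu$, $\nu\ge1$ | $(\log n)^{\max\{1,(\nu+1)\gamma\}/2}$ | $(\log n)^{\max\{1,(\nu+1)\gamma\}/2}$ |

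**Proof of Corollary 1.** For the normal likelihood, $s^2(u)=1-u$, so $I=Lt^2/2$; also $e^{t^2/2}\asymp n/\{(m+1)t\}$. For the Laplace likelihood, $s(u)=(1-u)\sqrt{2/\pi}$, so $I=Lt\sqrt{\pi/2}$. For Student's $t_\nu$, $\rho(z)=(\nu+1)\log z+O(1)$ as $z\to\infty$, so $I=(\nu+1)\gamma\log t+O(1)$.

If $\rho$ is convex, $\rho(z)/z$ has a limit $B\in(0,\infty]$. When $B=\infty$, $I/t\to\infty$. Otherwise $\chi(z)\le B|z|$, so $s(u)\le(1-u)B\sqrt{2/\pi}$, and part 2 follows.

If $A\gamma\le1$, (7) gives $e^I\le Ct$. If $A\gamma>1$, then $I/\log t\to A\gamma>1$, because $\rho(z)/\log z\to A$. This proves part 3. □

The first row of Table 1 is at least $n^{(1-b)L-o(1)}$. Neither a different penalty nor a different consistency correction can therefore remove the polynomial separation required by the extended BIC.

When $\gamma>1-e^{-1/2}\approx0.393$ we have $2L>1$. Then even $\delta^2/n\to\infty$, the separation described by Riani et al. (2024), does not guarantee exact identification for any penalty. This does not contradict their theorem, which places no limit on the loss of good observations.

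Part 3 has a simple interpretation. With a proportion $\gamma$ of infinitely remote observations and no trimming, the limiting likelihood equation for $\sigma$ is $(1-\gamma)E\chi(Z/\sigma)+A\gamma=1$. It has a finite solution exactly when $A\gamma<1$. Apart from the boundary case, a penalty achieves the optimal order only if the scale estimate would have resisted the outliers without any deletion.

**The Forward Search.** The lower bound in the first row of Table 1 also holds when the subsets come from the forward search, started from any outlier-free subset of size $\lceil n/2\rceil$. The search fits least squares to a subset of size $h$ and takes the $h+1$ smallest absolute residuals as its next subset. Let $D_l'\ge D_l$ be the minimum of (3) for its subset of size $n-l$.

In Step 1 of §4.2, Condition 1 and (6) show that least squares estimates from subsets of $H$ of size at least $n/2$ are bounded. The search therefore stays within $H$ until it reaches $H$. The subset preceding level $l=k+M$ omits $M+1$ good observations. With high probability, its estimate has norm at most

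$$Cn^{-1}\Big\{\Big\|\sum_Hx_i\varepsilon_i\Big\|+(M+1)t_0\Big\}=O(t_0^{-3}).$$

By (11), its squared residuals differ from those of the LTS fit at level $l$ by $o(1)$, uniformly on $H$. The search omits the $M$ largest of them, so $D_l'\le D_l+o(M)$. Since $D'_{l'}\ge D_{l'}$ and $l-l'\ge M/2$, (16) holds with a larger $C$. The bounds in Step 2 hold for any subsets, so that step is unchanged.

## 5. A Criterion Attaining the Limit for All Rules

By Corollary 1, a likelihood satisfying Condition 2 gives the optimal order for every $\gamma<1/2$ only when $A=2$, that is, when it has Cauchy tails. We now show that one such likelihood also gives the optimal constant.

Take the working density $\min(1,z^{-2})/4$. Then $\rho(z)=2\log_+|z|$, where $\log_+=\max(\log,0)$, and $\chi(z)$ equals 2 for $|z|>1$ and zero otherwise. Condition 2 holds, and (8) gives

$$s(u)=\Phi^{-1}\left\{1-\frac1{4(1-u)}\right\}.$$

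We use (13) with $t'=t_0$, the universal threshold of Donoho and Johnstone (1994). The criterion to be minimized over $0\le l\le\bar\gamma n$ is

$$\min_{|S|=n-l,\;\beta,\;\sigma}\left\{2\sum_{i\in S}\log_+\frac{|y_i-x_i^T\beta|}{\sigma}+n\log\sigma\right\}+\sum_{i=0}^{l-1}\log\frac{2\log n}{s^2(i/n)}. \tag{17}$$

Each deletion costs $\log\log n+O(1)$, and no significance level appears.

**Theorem 2.** *Assume model (1) and Condition 1, and fix $\bar\gamma<1/2$ and $\xi\in(0,1)$. The set $\hat S$ selected by (17) satisfies*

$$\inf_{\theta\in\Theta\{\bar\gamma,\,(2+\xi)\sqrt{2\log n}\}}\Pr(\hat S=H)\to1.$$

*If $2+\xi$ is replaced by $2-\xi$, this infimum tends to zero for every detection rule.*

**Proof of Theorem 2.** The last statement follows from Proposition 1 with $m=0$. For the first, let $\delta=(2+\xi)t_0$ and work on the event that (6) and the conclusions of Lemmas 1–4 hold. Lemma 4, with $m=0$, excludes levels above $k$. At level $k$, Lemma 2 gives $S=H$.

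Suppose that $\Delta=D_l-D_k-(P_k-P_l)\le0$ for some $l<k$. Put $w=k-l$ and $g=k/n$, and take a minimizer at level $l$. We derive a contradiction.

*The fit is bounded.* We have

$$n\log\hat\sigma\le D_l\le Cn+2w\log t_0.$$

Thus $\hat\sigma\le Ct_0^{2\bar\gamma}=o(\delta)$. By Lemma 2, $S$ consists of $H$ and $w$ outliers, each with $|r_i|>(1+\xi/2)t_0$. Consequently

$$n\log\hat\sigma+2w\log(t_0/\hat\sigma)\le D_l\le Cn+2w\log t_0.$$

Since $n-2w\ge dn$, this gives $\hat\sigma\le C$. By Lemma 1, $(\hat\beta,\hat\sigma)$ lies in a fixed compact set, on which we use (9) and (10). Moreover,

$$\Delta\ge G_H(\hat\beta,\hat\sigma)-D_k+2\sum_{i\in S\cap O}\log\frac{|r_i|}{t_0\hat\sigma}+2\sum_{i=l}^{k-1}\log s(i/n). \tag{18}$$

*Few retained outliers.* Let $w\le\eta n$, for a constant $\eta$ to be chosen. Since $s$ is decreasing, (18) gives

$$\Delta>\{G_H(\hat\beta,\hat\sigma)-D_k\}+2w\log\frac{(1+\xi/2)s(g)}{\hat\sigma}.$$

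If $\hat\sigma\le(1+\xi/2)s(g)$, both terms are nonnegative. Otherwise (9), (10) and $D_k\le G_H\{0,s(g)\}$ show that the first term is at least $cn$, while the second is at least $-C\eta n$. Fix $\eta<c/C$. In either case $\Delta>0$.

*Many retained outliers.* Let $v=w/n>\eta$. By (6), only $o(n)$ observations have $|\varepsilon_i|>\xi t_0/2$. All other outliers have $|r_i|\ge(2+\xi/2)t_0-C\ge2t_0$, and every outlier has $|r_i|\ge t_0$. Hence

$$\sum_{i\in S\cap O}\log(|r_i|/t_0)\ge w\log2-o(n).$$

For $0\le x\le g$ define

$$F(x)=\min_{\sigma>0}\{(1-g)E\rho(Z/\sigma)+(1-2x)\log\sigma\}.$$

By (9) and (10),

$$G_H(\hat\beta,\hat\sigma)-2w\log\hat\sigma\ge nF(v)-o(n),\qquad D_k\le nF(0)+o(n).$$

Let $Q(q)=\Phi^{-1}\{(1+q)/2\}$ be the quantile function of $|Z|$, and put

$$q_1(x)=\frac{1-2g+2x}{2(1-g)},\qquad q_2(x)=\frac{1-2g+2x}{2(1-g+x)}.$$

The minimizer in $F(x)$ solves $2(1-g)\Pr(|Z|>\sigma)=1-2x$, and so equals $Q\{q_1(x)\}$. Therefore $F'(x)=-2\log Q\{q_1(x)\}$. Also $s(g-x)=Q\{q_2(x)\}$. Replacing the last sum in (18) by an integral, we obtain, uniformly in $k$ and $l$,

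$$\frac\Delta n\ge2v\log2-2\int_0^v\log\frac{Q\{q_1(x)\}}{Q\{q_2(x)\}}\,dx-o(1).$$

By Lemma 5 in the appendix, the integral is at most $v\log(7/4)$. Thus $\Delta/n\ge2\eta\log(8/7)-o(1)>0$, which is the required contradiction. □

Under the conditions of Theorem 2, least squares on $\hat S$ coincides with least squares on the good observations, with probability tending to one. The heavy-tailed likelihood is needed only to select the subset.

## 6. Comparisons

The use of information criteria for outliers goes back at least to Kitagawa (1979). Criteria combining the logarithm of a residual sum of squares with a penalty on the number of mean shifts are used by She and Owen (2011), Insolia et al. (2021) and She et al. (2022), the last of whom give bounds on prediction error. Berenguer-Rico et al. (2023) discuss estimation of the number of good observations under a different model of contamination. These papers, like Riani et al. (2024), study particular criteria. Theorem 1 optimizes over all non-random penalties on the number of deletions, separately for each likelihood satisfying Condition 2.

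The closest lower bounds are those on minimal penalties, due to Birgé and Massart (2007) and, for unknown variance, Baraud et al. (2009). Proposition 2 of the latter paper shows that too small a multiple of $\log n$ per parameter leads to overfitting of a zero mean vector. Step 1 of §4.2 uses their idea that a penalty must exceed the gain from fitting noise. The additional step is to impose this requirement at every contamination level and accumulate it into a bound on masking, which §4.4 shows to be sharp.

Verzelen (2012) finds that very large signals are needed for support recovery in ultra-high dimensional regression. That obstruction applies to all procedures. The polynomial growth in Table 1 belongs to the criterion alone, as Theorem 2 shows.

The boundary in Theorem 2 is known, and is attained by thresholding when the error variance is given and there are no regression parameters (Butucea et al., 2018). Trimmed likelihoods (Hadi and Luceño, 1997) and the high breakdown point of Cauchy regression-scale estimation (Mizera and Müller, 2002) are also established ideas. The contribution of Theorem 2 is that the global optimum of an information criterion reaches the boundary, with $\beta_0$, $\sigma_0$ and $k$ all unknown.

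## 7. Discussion

For normal errors, the correctly specified likelihood is asymptotically the worst of those in Table 1, whatever its penalty. The aim of Riani et al. (2024), to select the trimming level without a significance level, can nevertheless be met at the optimal separation by changing the likelihood.

The results are asymptotic. For $\gamma=0.1$ the exponent $L$ is only 0.105, which is compatible with the good performance of the extended BIC reported for samples of a few hundred. For $\gamma=0.3$ it is 0.357. We have not studied the finite-sample performance of (17).

Theorem 1 does not cover data-dependent penalties, such as those using the weights of S- or MM-estimation or a preliminary robust estimate of scale. Nor does it cover working likelihoods that change with $n$. Condition 1 excludes outliers at increasingly remote leverage points. Finally, the upper bounds concern exact minimization of (3) which, as for LTS, is a non-convex problem. Whether a forward search based on (17) retains the constant in Theorem 2 remains open.

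## Appendix A. An Inequality for Normal Quantiles

**Lemma 5.** *For $0<v\le g<1/2$, with $Q$, $q_1$ and $q_2$ as in §5,*

$$\frac1v\int_0^v\log\frac{Q\{q_1(x)\}}{Q\{q_2(x)\}}\,dx\le\log\frac74.$$

**Proof of Lemma 5.** The function $Q$ extends to an odd analytic function on $(-1,1)$, with $Q'=\sqrt{\pi/2}\exp(Q^2/2)$. By induction, all its derivatives are nonnegative on $[0,1)$. By Bernstein's theorem on absolutely monotone functions, it equals its Taylor series there. Hence

$$V(q)=\sqrt{\frac2\pi}\,\frac{Q(q)}q=1+\sum_{j\ge1}a_jq^{2j},\qquad a_j\ge0.$$

In particular, $V\ge1$ is increasing and convex. Since $q_1/q_2=1+x/(1-g)\le1+x/g$,

$$\frac{Q\{q_1(x)\}}{Q\{q_2(x)\}}\le(1+x/g)\,V\{q_1(x)\}. \tag{A.1}$$

The right-hand side increases with $x$. It is therefore enough to bound the average of its logarithm over $[0,g]$.

The average of $\log(1+x/g)$ is $\log(4/e)$. Since $q_1$ is linear and $q_1(0)+q_1(g)=1$, it traverses a subinterval of $(0,1)$ centred at $1/2$. The average of a convex function over such an interval increases with its length. By Jensen's inequality, the average of $\log V\{q_1(x)\}$ is thus at most $\log\int_0^1V$.

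Finally, $\int_0^1qV(q)\,dq=\sqrt{2/\pi}\,E|Z|=2/\pi$, so

$$\int_0^1V=1+\sum_{j\ge1}\frac{a_j}{2j+1}\le1+\frac43\sum_{j\ge1}\frac{a_j}{2j+2}=1+\frac43\left(\frac2\pi-\frac12\right)<1.183.$$

The result follows because $1.183\times4/e<7/4$. □
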